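# INVERSE MATROID OPTIMIZATION UNDER THE WEIGHTED HAMMING DISTANCES WITH FEW INDEPENDENCE TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A base of a matroid with $m$ elements and rank $n$ is to be made optimal by changing utilities within given bounds, and every changed element incurs a penalty. Aman, Hassanpour and Tayyebi minimize the total penalty in $O(n^3m)$ time, using a bipartite graph whose construction takes order $mn$ independence tests. We solve the problem exactly without constructing this graph. For integer penalties at most $W$, we give a zero-error randomized algorithm with expected polynomial running time that makes $\tilde O(\min\{m\sqrt n,\ m+n^{5/2}\})$ expected tests, where $\tilde O$ hides powers of $\log(mW)$. This is optimal up to the hidden factors when $m\ge n^{5/2}$. A variant runs in $\tilde O(m+n^3)$ expected time if a test on an implicitly given set takes unit time. For real penalties, $O(m\sqrt n\log^2m)$ expected tests suffice, but we obtain no polynomial bound on the running time. For the largest penalty in place of the total, $m-n+O(\log^2m)$ expected tests suffice, and every zero-error algorithm needs $m-n$ in the worst case.

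*Mathematics Subject Classification:* 90C27, 90C35, 68W20.

*Key words:* matroids, inverse problems, Hamming distance, independence oracle, weighted node cover.

## 1 Introduction

Matroids describe both the forests of a graph and the linearly independent subsets of a set of vectors. A matroid on a finite set $S$ is a nonempty family of subsets of $S$, called independent, with two properties: subsets of independent sets are independent, and an independent set can be enlarged by some element of any independent set of greater cardinality. The maximal independent sets are the bases [22]. We access a matroid only through *independence tests*, each of which tells whether one set is independent.

In the inverse problem we are given a base $B$ and nonnegative vectors $\mathbf c,\mathbf l,\mathbf u,\mathbf w$ on $S$. They are the utilities, the permitted decreases, the permitted increases and the penalties. We write $m=|S|$ and $n=|B|$, assume $m>n\ge1$, and take $\mathbf l\le\mathbf c$ as in [1]. For a vector $x$ and a set $X$, let $x(X)=\sum_{i\in X}x_i$. A vector $\mathbf d$ is *feasible* if

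- (I) $\mathbf d(X)\le\mathbf d(B)$ for every independent set $X$;
- (II) $\mathbf c-\mathbf l\le\mathbf d\le\mathbf c+\mathbf u$.

The *sum-type* problem asks for a feasible $\mathbf d$ minimizing the sum of the penalties $w_i$ with $d_i\ne c_i$. The *bottleneck-type* problem minimizes the largest of these penalties, taken as $0$ if $\mathbf d=\mathbf c$.

Aman, Hassanpour and Tayyebi [1] solve the two problems in $O(n^3m)$ and $O(mn\log m)$ time, counting a test as one step. Their sum-type algorithm finds all exchanges of an element of $B$ for an element outside $B$ and then computes a maximum flow. Suppose that the penalties are integers at most $W$, where $W\ge1$, and let $\tilde O$ hide powers of $\log(mW)$. The flow algorithm of [24] then reduces the time to $\tilde O(mn)$. A faster flow algorithm cannot reduce it further, since finding the exchanges already takes $n(m-n)$ tests. We know of no earlier algorithm for general penalties that avoids order $mn$ tests.

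We prove the following results. All the algorithms are randomized and always return an exact answer, and the bounds are on expected values. Utilities and bounds may be arbitrary reals, as they are only added, subtracted and compared.

- **(A)** With integer penalties, the sum-type problem can be solved with $\tilde O(q)$ tests and $\tilde O(nq)$ other operations, where $q=\min\{m\sqrt n,\ m+n^{5/2}\}$ (Theorems 1 and 2).
- **(B)** With integer penalties, it can be solved in $\tilde O(m+n^3)$ time, provided that a test takes unit time and its set may be specified by a key range in a search tree (Theorem 2).
- **(C)** With real penalties and unrestricted computation, it can be solved with $O(m\sqrt n\log^2m)$ tests (Theorem 3).
- **(D)** With real penalties, the bottleneck-type problem can be solved in polynomial time with $m-n+O(\log^2m)$ tests (Theorem 4).

Both problems require $m-n$ tests in the worst case (Proposition 1). Hence the number of tests in (A) is optimal up to the hidden factors for $m\ge n^{5/2}$.

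If a test takes time $\theta$, then (A) runs in $\tilde O(q(\theta+n))$ time, against $\tilde O(mn\theta)$ for the earlier approach. Up to logarithms, this gains a factor of at least $\sqrt n$ when $\theta\ge n$, which is the time needed just to read a base. For $\theta=1$ we improve on $\tilde O(mn)$ only through (B), that is, for $m$ well above $n^2$. Unlike the algorithms of [1], those in (A) and (B) are not strongly polynomial.

Section 2 discusses earlier work. Section 3 contains the main algorithm. Section 4 treats large ground sets, Section 5 real penalties, and Section 6 the bottleneck-type problem and the lower bound. Section 7 concludes.

## 2 Literature review

Dell'Amico et al. [11] studied the inverse matroid problem under the $l_1$ norm, and Bérczi, Mendoza-Cadena and Soto [3] studied versions with subset constraints. For the sum-type Hamming distance, He et al. [13] reduced the inverse spanning tree problem to a weighted node cover problem in a bipartite graph, and [1] extended the reduction to matroids. The cover problem on an explicit graph is solvable in almost-linear time [9], and recently in near-linear time [24]. For the bottleneck-type distance, Bérczi, Mendoza-Cadena and Varga [4] handle arbitrary set systems with $O(m)$ calls to an optimization oracle. For matroids, the binary search of [1] combined with the greedy algorithm takes $O(m\log m)$ tests.

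Chakrabarty et al. [7] and Nguyen [19] observed that exchanges can be found by binary search. The resulting access to the exchange graph is essentially Nisan's demand query model [20], in which an unweighted matching problem with $n$ nodes on each side takes $\tilde O(n^{3/2})$ queries. We therefore claim no improvement for unit penalties. General penalties are node capacities, which that bound does not cover. Blikstad et al. [5] use cutting planes to find a maximum matching with nearly linearly many queries to arbitrary sets of pairs, and they also treat capacities in a communication model. Simulating one such query directly takes up to $m-n$ tests.

We borrow several ideas.

- In Section 3, doubling the sampling rate of violated constraints comes from Clarkson [10] and was applied to covers by Assadi [2]. Learning all edges at nodes of small degree appears in [6]. The inequality in Lemma 4 is weak duality, used in a similar way by Lu et al. [18].
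- Section 4 samples a residual network, as do Karger and Levine [15]. Its halving procedure follows Koutis and Xu [16] and the directed hypergraph sparsification of Oko et al. [21].
- Section 5 uses the centroid method as in [5]. The weight-independent iteration bound is due to Jiang [14], and the preprocessing resembles that of Larsen and Williams [17].
- The random-order search of Section 6 is standard [8].

The main new ingredient is the family of random partitions in Section 3, which bounds the number of sampling rounds by $\tilde O(\sqrt n)$.

## 3 Inverse problem under the sum-type Hamming distance

For $j\notin B$, let $B_j$ be the set of those $i\in B$ for which $(B\setminus\{i\})\cup\{j\}$ is a base. We call $ij$ an *exchange pair* if $i\in B_j$. A nonnegative vector $\mathbf d$ satisfies (I) if and only if $d_j\le d_i$ for every exchange pair $ij$ [1, Theorem 1].

**Lemma 1** ([7, 19]). *For $j\notin B$ and $X\subseteq B$, one test decides whether $X$ meets $B_j$. If it does, the first element of $X\cap B_j$ in any prescribed order can be found with $O(\log m)$ tests.*

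*Proof.* The unique minimal dependent subset of $B\cup\{j\}$ is $B_j\cup\{j\}$. So $(B\setminus X)\cup\{j\}$ is independent exactly when $X$ meets $B_j$. The second statement follows by binary search. $\square$

For $Z\subseteq S$, let $\mathbf d^Z$ equal $c_i+u_i$ for $i\in Z\cap B$, equal $c_j-l_j$ for $j\in Z\setminus B$, and agree with $\mathbf c$ elsewhere. If a feasible vector differs from $\mathbf c$ only within $Z$, then $\mathbf d^Z$ is feasible too. We thus seek a set $Z$ of least penalty for which $\mathbf d^Z$ is feasible. The next lemma is the reduction of [1], carried out without listing the exchange pairs.

**Lemma 2.** *With $O(m\log m)$ tests one can either detect infeasibility or find a set $Z_0$, containing all elements of penalty zero, with the following property. Let $G$ be the bipartite graph with sides $I=B\setminus Z_0$ and $J=S\setminus(B\cup Z_0)$ whose edges are the exchange pairs $ij$ with $c_j>c_i$. If $C$ is a minimum weight node cover of $G$, then $\mathbf d^{Z_0\cup C}$ is optimal.*

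*Proof.* The problem is feasible exactly when $\mathbf d^S$ is, which takes one test for each $j\notin B$. Suppose that it is feasible. Call $i\in B$ *forced* if some exchange pair $ij$ has $c_j-l_j>c_i$. Call $j\notin B$ forced if some exchange pair $ij$ has $c_j>c_i+u_i$. One test decides whether $j$ is forced. To find the forced elements of $B$, take each $j$ in turn and apply Lemma 1 repeatedly to the elements $i$ with $c_i<c_j-l_j$ that have not been found yet.

If $\mathbf d^Z$ is feasible, then $Z$ contains all forced elements and meets every exchange pair with $c_j>c_i$. Conversely, let $Z$ have these two properties and consider such a pair. If both ends are in $Z$, then $d^Z_j\le d^Z_i$ because $\mathbf d^S$ is feasible. If only one is, the same inequality holds because the other end is not forced. Pairs with $c_j\le c_i$ are always satisfied. So we may let $Z_0$ consist of the forced elements and those of penalty zero. $\square$

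From now on we work with $G$. Let $V=I\cup J$, let $E$ be the edge set, and assume that both sides are nonempty. Members of $I\times J$ are called *pairs*. A *probe* asks whether a node $j\in J$ has a neighbor in a set $X\subseteq I$. By Lemma 1 it costs one test. To *reveal* a set of pairs is to list all the edges in it. If there are $k$ such edges, this takes $O(m+k\log m)$ probes.

Subgraphs of $G$ always have node set $V$. Let $\tau(H)$ be the minimum weight of a node cover of $H$. A *flow* in $H$ is a nonnegative vector $g$ on its edges whose sum at each node $v$ is at most $w_v$. The largest total of a flow is $\tau(H)$, and for integer weights it is attained by an integral flow [22]. For running times we use Wice's theorem [24]: in a network with $k$ nodes and arcs and integer capacities at most $K$, a maximum flow and a minimum cut can be found in $k\log^{O(1)}(kK)$ expected time. Our bounds on tests do not depend on this theorem.

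In this section and the next, the weights are positive integers. We replace $w_v$ by $(n+1)w_v+1$ for $v\in I$ and by $(n+1)w_v$ for $v\in J$, keeping the letter $w$. A minimum cover for the new weights is also minimum for the old ones.

**Lemma 3.** *With the new weights, every subgraph $H$ has a unique minimum cover. This set covers $G$ if and only if $\tau(H)=\tau(G)$.*

*Proof.* Let $C$ and $C'$ be minimum covers of $H$. The sets
$$C_1=(C\cap C'\cap I)\cup((C\cup C')\cap J),\qquad C_2=((C\cup C')\cap I)\cup(C\cap C'\cap J)$$
are covers with $w(C_1)+w(C_2)=w(C)+w(C')$, so both are minimum. The weight of a set modulo $n+1$ is its number of nodes in $I$. Hence $|C_1\cap I|=|C_2\cap I|$, which gives $C\cap I=C'\cap I$. Now $C_2\subseteq C_1$, and positivity gives $C_1=C_2$. Thus $C=C'$.

If $\tau(H)=\tau(G)$, then the minimum cover of $G$ is a minimum cover of $H$, so the two coincide. The converse is immediate. $\square$

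For $C\subseteq V$, put $U(C)=(I\setminus C)\cup(J\cap C)$. Let $\mathrm{Miss}(C)$ be the set of edges of $G$ with no end in $C$. Let $\mathrm{Sep}(C)$ be the set of edges of $G$ with exactly one end in $U(C)$. Fix an integral maximum flow $g^*$ of $G$, which is used only in the analysis.

**Lemma 4.** *If $C$ is the minimum cover of a subgraph of $G$, then*
$$g^*(\mathrm{Sep}(C))\le 2g^*(\mathrm{Miss}(C)).$$
*If moreover $\mathrm{Miss}(C)\neq\emptyset$, then $g^*(\mathrm{Miss}(C))\ge1$.*

*Proof.* Let $D$ be the set of edges with both ends in $C$. Then $\mathrm{Sep}(C)$ is the disjoint union of $D$ and $\mathrm{Miss}(C)$, and
$$\tau(G)\ge w(C)\ge\sum_{e\in E}g^*_e\,|e\cap C|=\tau(G)+g^*(D)-g^*(\mathrm{Miss}(C)).$$
This proves the first statement. If $\mathrm{Miss}(C)\ne\emptyset$, the first inequality is strict by Lemma 3. Integrality of $g^*$ then gives the second statement. $\square$

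Put $L=\lceil\log_2(mn)\rceil$. Give each pair $e$ an independent random *label* $\lambda_e\in\{0,\dots,L\}$ with $\Pr[\lambda_e\le k]=2^{k-L}$ for $0\le k\le L$. Then
$$\Pr[\lambda_e=k]=\Pr[\lambda_e<k]\qquad(1\le k\le L).\tag{1}$$
For a function $\kappa:E\to\{0,\dots,L\}$, let $x(\kappa)$ count the edges with $\lambda_e=\kappa(e)\ge1$, and let $y(\kappa)$ count the edges with $\lambda_e<\kappa(e)$.

**Lemma 5.** *Let $\mathcal K$ be a family of such functions that does not depend on the labels. With probability at least $9/10$, every $\kappa\in\mathcal K$ satisfies*
$$x(\kappa)\le2y(\kappa)+2\log_2(10|\mathcal K|).$$

*Proof.* The variable $(3/2)^{x(\kappa)}(1/2)^{y(\kappa)}$ is a product of independent factors, one for each edge. Each factor has expectation $1$ by (1). By Markov's inequality and a union bound, with probability at least $9/10$ all these variables are at most $10|\mathcal K|$. Take logarithms and use $\log_2(3/2)>1/2$. $\square$

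The algorithm keeps a graph $H$ of revealed edges and repeatedly computes its minimum cover. A pair is revealed once it has been left uncovered as many times as its label says. The algorithm also keeps partitions $\mathcal P_1,\dots,\mathcal P_P$ of $V$ and reveals edges within their classes. These edges ensure that a cover can miss an edge inside a class only by splitting the class into two large parts.

The parameters are
$$s=\lceil\sqrt n\,\rceil,\qquad P=\lceil\log_2(10\,w(I))\rceil,\qquad T=80LsP.$$
The *quota* of a node is $m/s$ if it lies in $I$, and $n/s$ if it lies in $J$. A pair is *$p$-internal* if its ends lie in one class of $\mathcal P_p$. There is a counter $\nu_e$ for each pair $e$, and a counter $k_{v,p}$ for each node $v$ and index $p$. A node $v$ is *$p$-deficient* if $k_{v,p}<L$ and the number of $p$-internal edges of $H$ at $v$ is below its quota.

**Algorithm 1.**

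**Input:** Probe access to $G$, and the weights $w$.

**Initialization:** Draw the labels. Set all counters to $0$ and all partitions to $\{V\}$. Start with no edges in $H$ and reveal the pairs of label $0$. Every revealed edge is added to $H$.

**Step 1:** For $p=1,\dots,P$, repeat the following while the set $R$ of $p$-deficient nodes is nonempty. Increase $k_{v,p}$ by one for all $v\in R$. Then reveal, in one operation, all $p$-internal pairs $e$ that have an end $v\in R$ with $\lambda_e=k_{v,p}$.

**Step 2:** Compute the minimum cover $C$ of $H$.

**Step 3:** If $\mathrm{Miss}(C)=\emptyset$, stop with success. Otherwise find the least $p$ such that $\mathrm{Miss}(C)$ contains a $p$-internal edge. If there is none, stop with failure.

**Step 4:** Increase $\nu_e$ by one for every pair $e$ with no end in $C$. Reveal those of these pairs that now have $\nu_e=\lambda_e$.

**Step 5:** With probability $1/(4L)$, independently of the past, *refine* $\mathcal P_p$ by splitting every class $A$ into $A\cap U(C)$ and $A\setminus U(C)$. This completes a *round of index $p$*. If $T$ rounds have been completed, stop with failure. Otherwise go to Step 1.

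**Output:** On success, the cover $C$ and the graph $H$.

On success, $C$ covers $G$ and is minimum for a subgraph, so it is a minimum cover of $G$. Two facts hold whenever Step 2 begins.

- (F1) Each edge $e$ has been missed in at most $\lambda_e\le L$ completed rounds, because after $\lambda_e$ such rounds it belongs to $H$.
- (F2) The graph $H$ contains every $p$-internal edge at $v$ whose label is at most $k_{v,p}$, because the set of $p$-internal pairs never grows.

Fact (F1) also holds when the algorithm stops, and (F2) also holds before each repetition in Step 1.

**Lemma 6.** *Each partition is refined fewer than $2s$ times.*

*Proof.* Put $\mu(A)=|A\cap I|/n+|A\cap J|/m$, so that $\mu(V)\le2$. In a round of index $p$, the cover $C$ misses an edge $ij$ inside some class $A$ of $\mathcal P_p$. This edge is not in $H$ in Step 2, so (F2) gives $k_{i,p}<L$ and $k_{j,p}<L$. Neither node is $p$-deficient after Step 1, so both meet their quotas.

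Thus $i$ has at least $m/s$ neighbors in $H$ that lie in $A$. As $i\notin C$, they all lie in $J\cap C\subseteq U(C)$. Likewise $j$ has at least $n/s$ such neighbors. They all lie in $I\cap C$, which is disjoint from $U(C)$. Hence
$$\mu(A\cap U(C))\ge1/s,\qquad\mu(A\setminus U(C))\ge1/s.\tag{2}$$

Consider the sum of $\max\{0,\mu(A)-1/s\}$ over the classes $A$ of $\mathcal P_p$. It is nonnegative and initially less than $2$. Splitting a class never increases it, and a split satisfying (2) decreases it by $1/s$. $\square$

**Lemma 7.** *Algorithm 1 stops with failure with probability at most $1/5$.*

*Proof.* The expected number of refinements is the expected number of completed rounds divided by $4L$. By Lemma 6, the expected number of completed rounds is at most $8LsP=T/10$. So failure in Step 5 has probability at most $1/10$.

For $p\ge1$, let $F_p$ be the set of edges of $G$ that are not $p$-internal when the algorithm stops. Put $F_0=E$. Fix $p\ge1$. For $t\le T$, let $Y_t=g^*(\mathrm{Sep}(C))$ if round $t$ reaches Step 5 with index $p$ and cover $C$, and let $Y_t=0$ otherwise.

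By the choice of the least index, every edge missed in a round of index $p$ belongs to $F_{p-1}$. Lemma 4 and (F1) give
$$\sum_tY_t\le2L\,g^*(F_{p-1}).$$

Let $\chi_t\in\{0,1\}$ be the coin for Step 5 of round $t$. It has mean $1/(4L)$ and is independent of $Y_t$. Every edge of $F_p$ lies in $\mathrm{Sep}(C)$ for some cover $C$ that was used to refine $\mathcal P_p$. Therefore
$$\mathbb E\,g^*(F_p)\le\mathbb E\sum_t\chi_tY_t=\frac1{4L}\,\mathbb E\sum_tY_t\le\frac12\,\mathbb E\,g^*(F_{p-1}).$$
It follows that $\mathbb E\,g^*(F_P)\le2^{-P}\tau(G)\le1/10$.

If Step 3 fails, then $\emptyset\ne\mathrm{Miss}(C)\subseteq F_P$, and $g^*(F_P)\ge1$ by Lemma 4. By Markov's inequality this has probability at most $1/10$. $\square$

**Lemma 8.** *With probability at least $7/10$, Algorithm 1 makes $O(mT\log m)$ probes.*

*Proof.* We first count the revealed edges, with repetitions. The expected number of edges with label $0$ is at most $1$. So with probability at least $9/10$ there are at most $10$.

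Next consider Step 4. To each sequence of at most $T$ subsets of $V$, associate the function $\kappa$ that counts, up to a maximum of $L$, how many sets of the sequence miss an edge. There are at most $2^{m(T+1)}$ such functions. For the sequence of covers in the completed rounds, (F1) gives $y(\kappa)=0$, and Step 4 reveals exactly $x(\kappa)$ edges. By Lemma 5 this number is $O(mT)$ with probability at least $9/10$.

For Step 1, fix $p$, a value $k\in\{1,\dots,L\}$, and one of the sides $I,J$. For a node $v$ on that side, let $E_v$ be the set of $p$-internal edges of $G$ at $v$ at the moment when $k_{v,p}$ becomes $k$. Put $E_v=\emptyset$ if this never happens. Let $\kappa$ equal $k$ on $\bigcup_vE_v$ and $0$ elsewhere. These counter increases reveal $x(\kappa)$ edges.

At the moment in question, all edges of $E_v$ with label below $k$ are in $H$ by (F2). Their number is below the quota of $v$, since $v$ is $p$-deficient. The quotas on either side sum to at most $mn/s\le ms$, so $y(\kappa)\le ms$.

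The function $\kappa$ is determined by $k$, the side, the fewer than $2s$ sets that refine $\mathcal P_p$, and the number of refinements preceding the relevant moment of each node, if it occurs. So it belongs to a family of at most $2L\cdot2^{2sm}(2s+1)^m$ functions that does not depend on the labels. By Lemma 5, with probability at least $9/10$ we have $x(\kappa)=O(ms)$ for all choices of $p$, $k$ and the side. Step 1 then reveals $O(msLP)=O(mT)$ edges in total.

Now count the reveal operations. For a given $p$, the loop in Step 1 runs only at the start and after a refinement of $\mathcal P_p$. Each time it has at most $L$ repetitions, because no node becomes $p$-deficient while $\mathcal P_p$ is unchanged. So there are at most $1+2sPL+T=O(T)$ reveal operations, and together they take $O(mT\log m)$ probes.

For Step 3, order the nodes $i\in I\setminus C$, separately for each $j\in J\setminus C$, by the least $p$ for which $ij$ is $p$-internal. Nodes with no such $p$ come last. Finding the first neighbor of every $j$ in its order takes $O(m\log m)$ probes per round, by Lemma 1. $\square$

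**Theorem 1.** *For integer penalties at most $W$, the sum-type problem can be solved exactly with an expected number of*
$$O\big(m\sqrt n\,\log^2m\,\log(mW)\big)$$
*tests and $\tilde O(mn^{3/2})$ other operations.*

*Proof.* Apply Lemma 2 and run Algorithm 1. Restart it whenever it fails or exceeds the bound of Lemma 8. By Lemmas 7 and 8, an attempt succeeds with probability at least $1/2$. Since $T=O(\sqrt n\log m\log(mW))$, the bound on tests follows.

An attempt has $O(T)$ rounds and reveal operations. Each needs $\tilde O(mn)$ operations for bookkeeping and at most one minimum cut computation. Writing down the set for a test takes $O(n)$ operations. $\square$

The cover computation applies to any bipartite graph accessible by probes. It also yields a maximum flow of that graph, because the final subgraph satisfies $\tau(H)=\tau(G)$ for the original weights as well.

## 4 The sum-type problem on large ground sets

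We now reduce the cover problem to a few instances with $\tilde O(n^2)$ nodes. Delete the isolated nodes of $J$, using one probe each. If no node of $J$ remains, the empty cover is optimal. For $X\subseteq I$, let $\Gamma(X)$ be the set of neighbors of $X$ in $G$.

**Lemma 9.** *Let $y$ be a nonnegative integer vector on $J$ with $k$ nonzero entries. With $\tilde O(k)$ probes one can find a nonnegative integer vector $y'\le2my$ that has $O(n\log^3m)$ nonzero entries in expectation and, with probability at least $1-1/(2m)$, satisfies*
$$\tfrac12\,y(\Gamma(X))\le y'(\Gamma(X))\le2\,y(\Gamma(X))\qquad\text{for all }X\subseteq I.$$

*Proof.* Put $r=\lceil\log_2m\rceil$, $\varepsilon=1/(2r)$ and $R=\lceil20\varepsilon^{-2}\ln m\rceil$. A *halving* scans the support of $y$ in nonincreasing order of $y_j$. It assigns $j$ to a neighbor that has received fewer than $R$ nodes, if there is one. Assigned nodes keep their entries. The entry of every other node is doubled or set to zero, according to an independent uniform sign $\sigma_j$. A halving takes $O(k\log m)$ probes and leaves at most $nR+k/2$ nonzero entries in expectation.

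For $\xi>0$, let $J_\xi=\{j:y_j\ge\xi\}$, and let $I_\xi$ be the set of nodes with an unassigned neighbor in $J_\xi$. Each node of $I_\xi$ has received $R$ nodes of $J_\xi$. Hence $|\Gamma(X)\cap J_\xi|\ge R|X|$ for $X\subseteq I_\xi$. By Hoeffding's inequality, for such $X$ the bound
$$\Big|\sum_{j\in\Gamma(X)\cap J_\xi,\ j\text{ unassigned}}\sigma_j\Big|\le\varepsilon\,|\Gamma(X)\cap J_\xi|\tag{3}$$
fails with probability at most $2m^{-10|X|}$.

There are at most $m$ nonempty sets $J_\xi$. A union bound shows that (3) holds for all $\xi$ and all $X\subseteq I_\xi$, except with probability $4m^{-8}$. It then holds for every $X\subseteq I$, since replacing $X$ by $X\cap I_\xi$ preserves the left side and does not increase the right side. Integrating (3) over $\xi$ shows that the halving multiplies each $y(\Gamma(X))$ by a factor in $[1-\varepsilon,1+\varepsilon]$.

Let $y'$ be the result of $r$ halvings. Its expected number of nonzero entries is at most $2nR+1$. The remaining claims follow from $2^r\le2m$, $(1-\varepsilon)^r\ge1/2$, $(1+\varepsilon)^r\le2$ and $4rm^{-8}\le1/(2m)$. $\square$

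**Lemma 10.** *Let $y$ and $t$ be nonnegative integer vectors on $J$ and $I$, where $y$ has $k$ nonzero entries. Suppose that $t(X)\le y(\Gamma(X))$ for all $X\subseteq I$, and that $t(I)<2^\rho$ for a positive integer $\rho$. With $O(\rho(k+n)\log m)$ probes one can find a nonnegative vector $h$ on $E$ such that $\sum_jh_{ij}=t_i$ for all $i$ and $\sum_ih_{ij}\le\rho y_j$ for all $j$.*

*Proof.* Regard $t$ as a demand and make $\rho$ sweeps. In a sweep, each $j$ in turn receives a fresh supply $y_j$. It sends this supply to neighbors with unmet demand until the supply is exhausted or no such neighbor remains. Every edge used exhausts a supply or a demand, which gives the bound on probes.

Let $X$ be the set of nodes with unmet demand after a sweep. Every node of $\Gamma(X)$ has exhausted its supply. So the sweep delivered at least $y(\Gamma(X))\ge t(X)$, which is at least the remaining demand. Each sweep therefore at least halves the remaining demand. By integrality, none is left after $\rho$ sweeps. $\square$

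An *allocation* is a nonnegative vector $g$ on the edges with $\sum_ig_{ij}=w_j$ for every $j\in J$. Its *loads* are $\beta_i=\sum_jg_{ij}$, and its *value* is $\sum_i\min\{w_i,\beta_i\}$. Suppose that every $j\in J$ has a neighbor in $H$. An allocation can be trimmed to a flow of the same value, and a flow can be extended to an allocation. So the largest value of an allocation in $H$ is $\tau(H)$.

Given an integral optimal allocation, we can alternately add and subtract around cycles until its support is a forest. This preserves loads and integrality, and takes near-linear time with dynamic trees [23]. Put $\rho=\lfloor\log_2(2m\,w(J))\rfloor+1$.

**Algorithm 2.**

**Input:** Probe access to $G$, and the weights $w$.

**Initialization:** Let $H$ contain one edge at each node of $J$.

**Step 1:** If the minimum cover of $H$ covers $G$, stop. Otherwise compute an integral optimal allocation $g$ in $H$ whose support is a forest. Let $\beta$ be its loads, and put $a_i=\max\{w_i-\beta_i,0\}$ and $b_i=\max\{\beta_i-w_i,0\}$.

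**Step 2:** For each $v\in I$, apply Lemma 9 to the vector $g^v=(g_{vj})_{j\in J}$. Call the result $y^v$, and put $\beta'_v=y^v(J)$.

**Step 3:** Define a bipartite graph $G'$ with left side $I$, where $i$ has weight $\beta'_i+a_i$. Its right side has a node $(v,j)$ of weight $y^v_j$ whenever $y^v_j>0$, adjacent to the neighbors of $j$ in $G$. It also has, for each $i$, a node of weight $b_i$ adjacent only to $i$.

Use Section 3 to find an integral maximum flow of $G'$, ignoring nodes of weight zero. Extend the flow to an optimal allocation, sending the unused weight of $(v,j)$ to $v$. Let $t^v_i$ be the total amount sent to $i$ by the nodes $(v,j)$.

**Step 4:** For each $v\in I$, perform the $\rho$ sweeps of Lemma 10 with supply $2g^v$ and demand $t^v$. Call the result $h^v$. Replace $H$ by the union of the supports of $g$ and all the $h^v$, and go to Step 1.

**Output:** The minimum cover of $H$.

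A probe of $G'$ costs at most one probe of $G$. The value $\tau(H)$ never decreases, because the support of $g$ is retained.

**Lemma 11.** *Let $\Delta=\tau(G)-\tau(H)>0$ at the start of an iteration. With probability at least $1/2$, the iteration increases $\tau(H)$ by at least $\Delta/(4\rho)$.*

*Proof.* With probability at least $1/2$, all applications of Lemma 9 succeed. Assume that they do.

The number $\tau(G)$ is the minimum of $w(I\setminus X)+w(\Gamma(X))$ over $X\subseteq I$. We have $w(\Gamma(X))=\sum_vg^v(\Gamma(X))$, and $g^v(\Gamma(X))=\beta_v$ for $v\in X$. Subtracting $\tau(H)=\sum_i\min\{w_i,\beta_i\}$ gives
$$\Delta=\min_{X\subseteq I}\Big[a(I\setminus X)+b(X)+\sum_{v\in I\setminus X}g^v(\Gamma(X))\Big].$$
The same computation for $G'$ gives
$$\tau(G')=\beta'(I)+\min_{X\subseteq I}\Big[a(I\setminus X)+b(X)+\sum_{v\in I\setminus X}y^v(\Gamma(X))\Big]\ge\beta'(I)+\Delta/2.$$

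Put $\delta_i=\sum_vt^v_i-\beta'_i$. The optimal allocation in $G'$ has load $\beta'_i+b_i+\delta_i$ at $i$. Therefore
$$\sum_i\min\{a_i,\,b_i+\delta_i\}\ge\Delta/2.\tag{4}$$

For every $v$ and $X$ we have $t^v(X)\le y^v(\Gamma(X))\le2g^v(\Gamma(X))$. Also $t^v(I)=\beta'_v<2^\rho$. So Lemma 10 applies, and $\sum_ih^v_{ij}\le2\rho g_{vj}$.

Modify $g$ by moving the amount $h^v_{ij}/(2\rho)$ from the edge $vj$ to the edge $ij$, for all $v,i,j$. The result is an allocation in the new graph $H$, with loads $\beta_i+\delta_i/(2\rho)$. Its value exceeds that of $g$ by
$$\sum_i\min\{a_i,\,b_i+\delta_i/(2\rho)\}.$$
Each function $z\mapsto\min\{a_i,b_i+z\}$ is concave and vanishes at $0$. By (4), the sum is at least $\Delta/(4\rho)$. $\square$

**Theorem 2.** *For integer penalties at most $W$, the sum-type problem can be solved exactly*

*(a) with an expected number of $\tilde O(m+n^{5/2})$ tests and $\tilde O(mn+n^{7/2})$ other operations;*

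*(b) in $\tilde O(m+n^3)$ expected time, if a test of $(B\setminus X)\cup\{j\}$ takes unit time when $X$ is specified by a key range in a search tree.*

*Proof.* By Lemma 3, Algorithm 2 stops exactly when the integer $\Delta$ reaches $0$. By Lemma 11, the expected number of iterations is $O(\rho\log(mW))=\tilde O(1)$.

Consider one iteration, conditional on the past. The vectors $g^v$ have fewer than $m$ nonzero entries altogether. So Steps 1, 2 and 4 take $\tilde O(m+n^2)$ probes, and $H$ always has $\tilde O(m+n^2)$ edges. The graph $G'$ has $\tilde O(n^2)$ nodes in expectation. It always has $O(m)$ nodes, with weights polynomial in $m$ and $W$. By the cover computation of Theorem 1, Step 3 takes $\tilde O(n^{5/2})$ probes and $\tilde O(n^{7/2})$ other operations in expectation. Allowing $O(n)$ operations to write down each test proves (a).

For (b), construct $G'$ explicitly in Step 3, testing all its pairs, and compute its maximum flow directly. This takes $\tilde O(n^3)$ expected time. Every other test, including those of Lemma 2, concerns a key range within a subset of $B$ ordered by $c_i$ or by $c_i+u_i$, with ties broken by index. There are $\tilde O(n)$ such subsets in each iteration, and they change only by deletions. Storing them in balanced search trees takes $\tilde O(n^2)$ time, and each range is located in logarithmic time. $\square$

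Choosing the better of Theorems 1 and 2(a) gives statement (A).

## 5 The sum-type problem with real penalties

We now remove the dependence on $W$, at the expense of the running time. The weights are arbitrary positive reals and are not modified. We first describe a procedure that examines single pairs and rarely finds an edge.

**Lemma 12.** *There is a deterministic procedure that finds a minimum cover of any bipartite graph on $I\cup J$ in at most $Q=O(m\log m)$ iterations. Each iteration examines a list of pairs, determined by the outcomes of the earlier iterations, and stops examining at the first edge.*

*Proof.* Identify subsets of $V$ with their incidence vectors. Keep a set of candidates, initially $\{0,1\}^V$. Let $K$ be its convex hull and $z$ the centroid of $K$. Examine the pairs $ij$ with $z_i+z_j<1$ in a fixed order.

If an edge is found, delete all candidates that miss it. Otherwise $z$ is a fractional cover of the graph of all pairs with $z_i+z_j\ge1$, and this graph contains the input graph. The cover polytope of a bipartite graph is integral [22], so this graph has a cover $C$ with $w(C)\le\sum_vw_vz_v$. Record $C$ and delete all candidates of weight at least $w(C)$.

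Stop when no candidates remain. A minimum cover can be deleted only when a cover of the same weight is recorded. So the best recorded cover is minimum.

For a lattice polytope $K$ of dimension $d$, let $\mathrm{Vol}(K)$ be $d!$ times its volume relative to the lattice $\mathbb Z^V\cap\mathrm{aff}\,K$. This is a positive integer, initially $|V|!$. It does not increase when we pass to a lattice polytope $K'\subseteq K$, even one of smaller dimension. Indeed, forming a pyramid over $K'$ with a lattice point outside its affine hull multiplies $\mathrm{Vol}$ by a positive integer, and repeating this with vertices of $K$ gives a subset of $K$ of dimension $d$.

In each iteration the surviving candidates lie in an open halfspace with $z$ on its boundary. Grünbaum's theorem [12] states that each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. So each iteration deletes all candidates, lowers the dimension, or multiplies $\mathrm{Vol}(K)$ by at most $1-1/e$. There are therefore $O(m\log m)$ iterations. $\square$

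For a run of this procedure, its *negative set* is the set of examined pairs that were not edges. Let $\mathcal N$ be the family of negative sets over all bipartite graphs on $I\cup J$, for the given weights. It can be listed without any probes. An iteration has at most $mn+1$ outcomes, so $\log|\mathcal N|=O(m\log^2m)$.

We use labels and counters as in Section 3, and call a pair *open* if $\nu_e<\lambda_e$. Put $q_0=m\sqrt n\,L^2$.

**Algorithm 3.**

**Input:** Probe access to $G$, and the weights $w$.

**Initialization:** Draw the labels, set all $\nu_e=0$, and reveal the pairs of label $0$.

**Step 1:** Repeat the following while some $N\in\mathcal N$ contains no revealed edge and has more than $q_0$ open pairs. Increase $\nu_e$ by one on the open pairs of $N$, and reveal those that cease to be open.

**Step 2:** Run the procedure of Lemma 12 on $G$. Probe an open pair when it is first examined. The status of all other pairs is already known.

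**Output:** The cover found in Step 2.

**Theorem 3.** *For arbitrary nonnegative real penalties, the sum-type problem can be solved exactly with $O(m\sqrt n\log^2m)$ expected tests, if the computation between tests is unrestricted.*

*Proof.* Each repetition in Step 1 increases $\sum_e\nu_e\le Lmn$ by more than $q_0$. So there are at most $\sqrt n/L$ repetitions.

A chosen set $N$ contains no revealed edge, so all edges of $G$ in it are open. At the end, the counter of an edge is therefore the number of chosen sets containing it, and it does not exceed the label. Apply Lemma 5 to the functions obtained in this way from all sequences of at most $\sqrt n/L$ members of $\mathcal N$, truncating values at $L$. The logarithm of the size of this family is $O(m\sqrt n\log m)$, and the actual sequence has $y(\kappa)=0$.

With probability at least $4/5$, the initialization and Step 1 thus reveal $O(m\sqrt n\log m)$ edges. They then take $O(m\sqrt n\log^2m)$ probes. Restart if this bound is exceeded.

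The negative set of the run in Step 2 belongs to $\mathcal N$ and contains no edge of $G$. Since Step 1 has ended, it has at most $q_0$ open pairs. Step 2 therefore takes at most $q_0+Q$ probes. Lemma 2 completes the proof. $\square$

## 6 Inverse problem under the bottleneck-type Hamming distance

Number the elements so that $w_1\le\dots\le w_m$, and let $Z_k=\{1,\dots,k\}$ for $0\le k\le m$. For $j\notin B$, let $k_j$ be the least $k$ for which $\mathbf d^{Z_k}$ satisfies $d_j\le d_i$ for all $i\in B_j$. Put $k_j=m+1$ if there is no such $k$. These inequalities stay true as $k$ increases. By Lemma 1, one test therefore decides whether $k_j\le k$, for any $k\le m$.

Let $k^*=\max_jk_j$. If a feasible vector changes only elements of $Z_k$, then $\mathbf d^{Z_k}$ is feasible, and so $k\ge k^*$. Hence the problem is infeasible if $k^*=m+1$. Otherwise $\mathbf d^{Z_{k^*}}$ is optimal.

**Algorithm 4.**

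**Input:** The matroid, the base $B$, and the vectors $\mathbf c,\mathbf l,\mathbf u,\mathbf w$.

**Step 1:** Sort the penalties and set $k=0$.

**Step 2:** Take the elements $j\notin B$ in uniformly random order. For each, test whether $k_j\le k$. If not, find $k_j$ by binary search and set $k=k_j$. If $k=m+1$, report infeasibility and stop.

**Output:** The vector $\mathbf d^{Z_k}$.

**Theorem 4.** *For arbitrary nonnegative real penalties, Algorithm 4 solves the bottleneck-type problem in polynomial time with $m-n+O(\log^2m)$ expected tests.*

*Proof.* The final value of $k$ is $k^*$. The $t$-th element causes a binary search only if its value $k_j$ exceeds all earlier ones, which has probability at most $1/t$. So the expected number of binary searches is $O(\log m)$, and each takes $O(\log m)$ tests. $\square$

**Proposition 1.** *For all $m>n\ge1$, there is an instance with unit penalties on which every always-correct algorithm for either problem, randomized or not, makes at least $m-n$ tests.*

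*Proof.* Let $\mathbf c$ be $0$ on $B$ and $1$ elsewhere, and let $\mathbf l=\mathbf 0$ and $\mathbf u=\mathbf w=\mathbf 1$. In the matroid $M_0$ whose independent sets are the subsets of $B$, the only optimal solution is $\mathbf c$.

Fix $i\in B$. For $j\notin B$, obtain a matroid $M_j$ from $M_0$ by also declaring $X\cup\{j\}$ independent for every $X\subseteq B\setminus\{i\}$. The vector $\mathbf c$ is infeasible for $M_j$. The matroids $M_0$ and $M_j$ differ only on sets whose part outside $B$ is $\{j\}$. A run on $M_0$ with fewer than $m-n$ tests is therefore also a run on some $M_j$, where its answer is wrong. $\square$

## 7 Conclusion

The sum-type inverse matroid problem can be solved exactly without finding all exchange pairs. For integer penalties, $\tilde O(\min\{m\sqrt n,m+n^{5/2}\})$ expected tests suffice in expected polynomial time, which is nearly optimal for $m\ge n^{5/2}$. For the bottleneck-type problem, the expected number of tests is determined up to an additive $O(\log^2m)$. We leave open whether $\tilde O(m)$ tests suffice for the sum-type problem at every rank, and whether the bound of Theorem 3 can be attained in strongly polynomial time.
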